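# Learning k-Term DNF with Fewer Examples and Fewer Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

A DNF formula with $k$ terms over $n$ variables can be learned from $O(n)$ examples if time is unlimited, while the classical polynomial-time algorithm uses $O(n^k)$. This is the textbook example of paying for efficiency with data. We show that the price $n^k$ is not necessary for any $k\ge 2$. For fixed $k$, we give a deterministic polynomial-time online algorithm that makes $O(n^{2k/3}\log^3 n)$ mistakes when $k\ge3$, and $O(n^{3/2}\log^2 n)$ mistakes when $k=2$. The bounds hold on arbitrary input sequences and for every Boolean function of $k$ terms. In particular, 3-term DNF is efficiently PAC learnable from $\tilde O(n^2/\epsilon)$ examples under every distribution. No kernel has a margin large enough to give these bounds. We also give evidence that the exponent must grow linearly with $k$.

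## 1 Introduction

Suppose that an example is positive exactly when it satisfies one of three unknown conjunctions over $n$ Boolean variables. A sample of size $O(n)$ determines a good classifier, but finding three conjunctions that fit it is NP-hard (Pitt and Valiant, 1988). The standard remedy is to rewrite the formula as a 3-CNF and learn that instead (Valiant, 1984). The running time becomes polynomial, and the sample size grows to $n^3$. With $k$ terms it grows to $n^k$.

The gap between $n$ and $n^k$ goes back to Ehrenfeucht et al. (1989). Shalev-Shwartz, Shamir and Tromer (2012) use $k=3$ as their first example of a tradeoff between time and data, and point out that it is unknown whether the cubic bound reflects the true cost of efficiency. To our knowledge, no published polynomial-time algorithm improves the exponent $k$, for any $k\ge2$, without membership queries or assumptions on the inputs.

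We improve the exponent for every $k\ge 2$, and we do so in the more demanding online model. Our starting point is the greedy algorithm of Cohen, Daniely, Globerson and Elidan (2019) for rules-first classifiers. That algorithm sets a threshold on coverage. Rules that cover many examples are handled separately. The remaining rules are then rare, and a norm-based linear learner can absorb them.

In a formula with $k$ terms, each relevant literal acts as a rule: when it is false, only $k-1$ terms remain. If we can learn $k-1$ terms, then no relevant literal is false in many of our mistakes. We may therefore delete the frequent literals, which leaves most examples sparse. On examples with $t$ false literals, we show that a spectral method makes about $(nt)^{k/2}$ mistakes. Thus a term costs a factor $n/t$ when handled by rules, and a factor $\sqrt{nt}$ when handled spectrally. These are equal at $t=n^{1/3}$, where both are $n^{2/3}$.

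How much further can the exponent fall? For general functions of $k$ terms, it is $\Omega(k)$ under a standard conjecture on local pseudorandom generators. For DNF, an exponent $o(k)$ would greatly improve the known algorithms for learning conjunctions with adversarial noise. We do not determine the optimal exponent.

## 2 Preliminaries

Write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\preceq$ is the positive semidefinite order. The number of terms $k$ is fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on it. The notation $\tilde O(\cdot)$ also hides powers of $\log n$.

**Learning Models:** In each round, an online learner receives $x\in\{0,1\}^n$, predicts a label in $\{\pm1\}$, and then sees the true label.

**Definition 1 (Mistake Bound).** A learner has mistake bound $M$ for a class $\mathcal H$ if it errs at most $M$ times on every sequence labeled by a member of $\mathcal H$. It is *efficient* if each round takes time polynomial in $n$.

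**Definition 2 (Sample Complexity).** A learner has sample complexity $m(\epsilon,\delta)$ for $\mathcal H$ if, for every input distribution and every target in $\mathcal H$, this many independent examples suffice for it to return a classifier of error at most $\epsilon$ with probability at least $1-\delta$. The classifier need not belong to $\mathcal H$.

An efficient learner with mistake bound $M$ yields a polynomial-time learner with sample complexity $O((M+\log(1/\delta))/\epsilon)$ (Littlestone, 1989).

**A Matrix Inequality:** For a fixed symmetric matrix $A$ and a random symmetric matrix $X$, Lieb's concavity theorem gives $\mathbb E\operatorname{tr}\exp(A+X)\le\operatorname{tr}\exp(A+\log\mathbb E e^X)$ (Tropp, 2012, Corollary 3.3). Since $\log\cosh s\le s^2/2$ and $\operatorname{tr}\exp$ is monotone, all symmetric $A,B$ satisfy

$$
\frac12\sum_{y\in\{\pm1\}}\operatorname{tr}\exp\!\left(A+yB-\tfrac12B^2\right)\le\operatorname{tr}\exp(A). \tag{1}
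$$

This is the only external result used in our mistake bound.

## 3 The k-Term Learning Problem

A *term* is a conjunction of any number of literals.

**Definition 3.** A *function of $k$ terms* has the form $g(T_1(x),\dots,T_k(x))$, where $T_1,\dots,T_k$ are terms and $g:\{0,1\}^k\to\{\pm1\}$ is arbitrary.

The learner knows $k$, but neither $g$ nor the terms. The class includes $k$-term DNF, $k$-clause CNF, and decision lists of $k$ conjunctive rules.

It is convenient to work with sets. Let $N$ be the least power of two with $N\ge 2n$, and identify the literals with distinct elements of $[N]$. Let $Z(x)$ be the set of literals that are false at $x$. A term with literal set $S$ is false exactly when $Z(x)\cap S\ne\emptyset$.

**Definition 4.** A *stream* is a finite sequence of items $(z,y)$, with $z\subseteq[N]$ and $y\in\{\pm1\}$. It is *$j$-realizable* if there are sets $S_1,\dots,S_j\subseteq[N]$ such that each label $y$ is a fixed function of the *pattern* $\{l\in[j]: z\cap S_l\neq\emptyset\}$.

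Any stream of pairs $(Z(x),f(x))$, where $f$ is a function of $k$ terms, is $k$-realizable. A $0$-realizable stream has constant labels.

Our results are the following.

- We give an efficient algorithm with mistake bound $\tilde O(n^{2k/3})$ for $k\ge3$ and $\tilde O(n^{3/2})$ for $k=2$ (Theorem 1).
- We deduce the same exponents for distribution-free sample complexity (Corollary 1).
- We observe, from known results, that margin bounds cannot go below $n^k$ for any kernel (Proposition 1).
- We give two short reductions indicating that the exponent cannot be $o(k)$ (Propositions 2 and 3).

## 4 Sample Complexity

Without a limit on time, the problem is well understood. There are at most $2^{2^k}4^{kn}$ functions of $k$ terms, so the halving algorithm makes at most $2kn+2^k$ mistakes. Conjunctions alone shatter the $n$ inputs with exactly one zero. Hence the optimal mistake bound is $\Theta(n)$, and so is the sample complexity at small constant $\epsilon$ and $\delta$.

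The classical efficient algorithm uses the fact that a $k$-term DNF is false exactly when $Z(x)$ contains all entries of some tuple in $S_1\times\dots\times S_k$. It learns a disjunction over the $O(n^k)$ possible tuples, with $O(n^k)$ mistakes. This ignores the product structure of the relevant tuples, which our algorithm exploits.

## 5 Efficient Algorithms

We first present the algorithm and prove its mistake bound. We then compare it with kernel methods and discuss obstacles to further improvement.

### 5.1 An Efficient Rules-First Algorithm

The algorithm sends its past mistakes down a fixed tree. Internal nodes separate frequent literals from rare ones, and leaves accumulate matrices. Predictions are chosen so that all these matrices stay small.

**The Tree:** Each node has a type $(j,t)$, where $0\le j\le k$ and $t\in\{N,N/2,\dots,1,1/2\}$. Here $j$ counts the remaining terms and $t$ bounds the size of the sets that the node receives. The root has type $(k,N)$. A node is a leaf if one of the following holds:

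- $j=0$ or $t=1/2$;
- $j=2$ and $t\le N^{1/2}$;
- $j\ge4$ is even and $t\le N^{1/3}$.

Every other node has a *rule child* of type $(j-1,t)$ for each $i\in[N]$, and one *sparse child* of type $(j,t/2)$. A path from the root has at most $k$ rule steps and at most $\log_2N+1$ sparse steps, so the tree has $N^{O(k)}$ nodes.

The *arity* of a leaf is $a=0$ if $t=1/2$, and $a=j/2$ otherwise. For each leaf, set

$$
d=(N+1)^a,\qquad T=(t+1)^a,\qquad \mathcal Q=\{1,4,16,\dots\}\cap[1,d+1],\qquad D=d\,|\mathcal Q|.
$$

Define the global parameters

$$
\Lambda=\Big\lceil\log_2\Big(1+2\sum_{\text{leaves}}D\Big)\Big\rceil=O(\log N),\qquad \gamma=\frac{(4k)^{-k}}6,\qquad \eta=\frac{2\Lambda}{\gamma},
$$

and give each leaf the step size $\tau=\gamma^2/(8\Lambda T)$. Finally, assign each type a *budget*:

$$
M(j,t)=\begin{cases}\lceil 4D/\tau\rceil&\text{at a leaf,}\\[2pt] M(j,t/2)+\dfrac{2N}{t}\,M(j-1,t)&\text{otherwise.}\end{cases} \tag{2}
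$$

**The Streams:** The root's stream consists of the pairs $(Z(x),y)$ from the rounds in which the algorithm erred. An internal node of type $(j,t)$ passes on each of its items $(z,y)$ as follows.

1. It sends $(z,y)$ to rule child $i$, for every $i\in z$.
2. It forms $z'$ by deleting from $z$ every literal that belongs to at least $M(j-1,t)$ earlier sets of its own stream. If $|z'|\le t/2$, it sends $(z',y)$ to its sparse child.

Thus every set received by a node of type $(j,t)$ has size at most $t$.

**The Leaves:** Let $*$ be a new symbol. A leaf of arity $a$ keeps a counter $c_\alpha$, initially $1$, for each of the $d$ tuples $\alpha\in([N]\cup\{*\})^a$. When $a=0$, the only tuple is the empty one. The leaf also keeps two $D\times D$ matrices $Y$ and $V$, initially zero, whose coordinates are the pairs $(\alpha,q)$ with $q\in\mathcal Q$.

On receiving $(z,y)$, the leaf considers $P(z)=(z\cup\{*\})^a$, a nonempty set of at most $T$ tuples. Let $q_\alpha$ be the largest power of four not exceeding $c_\alpha$, and let $e_{(\alpha,q)}$ denote a standard basis vector. The leaf computes

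$$
w=\sum_{\alpha\in P(z)}q_\alpha^{-1/2}\,e_{(\alpha,q_\alpha)},\qquad \omega=\frac{\tau}{\|w\|^2},\qquad W=\omega\,ww^\top,
$$

and makes the update

$$
Y\leftarrow Y+yW,\qquad V\leftarrow V+W^2,\qquad c_\alpha\leftarrow c_\alpha+\omega\quad\text{for }\alpha\in P(z).
$$

We call $\omega$ the *weight* of the item. After an update that takes its total weight above $d$, the leaf *retires*: it keeps its matrices and ignores all later items. Before retirement every counter is at most $d+1$, so $q_\alpha\in\mathcal Q$.

The potential of the whole state is

$$
\Phi=\sum_{\text{leaves}}\ \sum_{s\in\{\pm1\}}\operatorname{tr}\exp\!\Big(s\eta Y-\frac{\eta^2}{2}V\Big).
$$

> **Algorithm *BalanceRules*.** On input $x$, after $r-1$ mistakes:
>
> 1. For each $y\in\{\pm1\}$, let $\Phi_y$ be the potential that would result from appending $(Z(x),y)$ to the root's stream. Compute it to within $1/(4r^2)$.
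> 2. Predict the label with the larger computed value, choosing $+1$ in a tie.
> 3. If the prediction is wrong, append $Z(x)$ with its true label. Otherwise, change nothing.

**Theorem 1.** *For every fixed $k\ge2$, BalanceRules is deterministic and takes time $n^{O(k)}$ per round. Its mistake bound for functions of $k$ terms is $O(n^{3/2}\log^2n)$ if $k=2$, and $O(n^{2k/3}\log^3n)$ if $k\ge3$.*

The conversion recalled in Section 2 then gives the following.

**Corollary 1.** *Functions of $k$ terms are learnable in polynomial time, under every distribution, with sample complexity*

$$
O\!\left(\frac{n^{3/2}\log^2n+\log(1/\delta)}{\epsilon}\right)\ \text{ if }k=2,
\qquad
O\!\left(\frac{n^{2k/3}\log^3n+\log(1/\delta)}{\epsilon}\right)\ \text{ if }k\ge3.
$$

We prove the theorem through four lemmas. The first two hold at every leaf, whatever the labels. They show that a leaf makes few updates and that its matrix $Y$ stays small. The third shows that a small $Y$ keeps a realizable leaf from retiring. The fourth carries the resulting bound up the tree.

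**Lemma 1.** *Every leaf makes at most $4D/\tau$ updates. At all times, its matrix $V$ satisfies $V\preceq\frac{\gamma^2}{2\Lambda}I$.*

*Proof.* Let $W_1,\dots,W_m$ be the leaf's update matrices so far, and put $R=\sum_rW_r$. We first show that every diagonal entry of $R$ is at most $4$.

Entry $(\alpha,q)$ equals $1/q$ times the total weight of the updates in which $\alpha\in P(z)$ and $q_\alpha=q$. In each such update $\|w\|^2\ge1/q$, so $\omega\le\tau q\le q$. The counter $c_\alpha$ is at least $q$ before the first of these updates. It is below $4q$ before the last, and hence below $5q$ after it. Their total weight is therefore at most $4q$, as required.

Each $W_r$ has trace $\tau$. Hence $m\tau=\operatorname{tr}R\le4D$.

Each $W_r$ also has rank one, so $W_r^2=\tau W_r$. The vector $w_r$ has at most $T$ nonzero entries, so Cauchy–Schwarz gives $W_r\preceq T\operatorname{diag}(W_r)$, where $\operatorname{diag}$ keeps only the diagonal. Summing over $r$,

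$$
V=\tau R\preceq\tau T\operatorname{diag}(R)\preceq4\tau T\,I=\frac{\gamma^2}{2\Lambda}I. \qquad\blacksquare
$$

**Lemma 2.** *At all times, every leaf satisfies $\|Y\|\le\gamma$.*

*Proof.* The routing of a new item, and the matrices $W$ that it produces, do not depend on its label. Take $W=0$ at leaves that would not update. Apply (1) to each summand of $\Phi$, with $B=s\eta W$. This gives

$$
\tfrac12(\Phi_{+1}+\Phi_{-1})\le\Phi .
$$

On a mistake, the true label has a computed value no larger than that of the other label. So the $r$th mistake increases $\Phi$ by at most $1/(2r^2)$. Initially $\Phi=2\sum_{\text{leaves}}D$, and $\sum_r1/(2r^2)<1$. Hence $\Phi\le e^\Lambda$ at all times.

It follows that, at each leaf and for both signs $s$, the largest eigenvalue of $s\eta Y-\eta^2V/2$ is at most $\Lambda$. By Lemma 1,

$$
\eta\|Y\|\le\Lambda+\frac{\eta^2}{2}\cdot\frac{\gamma^2}{2\Lambda}=2\Lambda=\eta\gamma. \qquad\blacksquare
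$$

**Lemma 3.** *A leaf of arity $a$ whose stream is $2a$-realizable does not retire.*

*Proof.* Suppose that it retires. Consider its state just after the last update, and index its updates by $r$. Let $S_1,\dots,S_{2a}$ witness realizability. For $H\subseteq[2a]$, define

$$
X_H(z)=\prod_{l\in H}|z\cap S_l|,\qquad \mu_H=\sum_r\omega_rX_H(z_r).
$$

Here $X_\emptyset=1$, so $\mu_\emptyset$ is the total weight, which exceeds $d$.

Choose $H$ to maximize $(4k)^{|H|}\mu_H$, and let $\Psi$ be the maximum. Then $\Psi>d$, and $\mu_G\le\Psi$ for every $G\subseteq[2a]$. Moreover,

$$
\mu_H\ge(4k)^{-k}\Psi,\qquad \mu_{H\cup\{l\}}\le\frac{\mu_H}{4k}\quad\text{for }l\notin H. \tag{3}
$$

We derive incompatible bounds on

$$
\Delta=\Big|\sum_ry_r\,\omega_rX_H(z_r)\Big|.
$$

*Lower bound.* An item contributes to $\Delta$ only if its pattern contains $H$. All items whose pattern equals $H$ have the same label. Any other contributing item has $|z\cap S_l|\ge1$ for some $l\notin H$, and so $X_H(z)\le X_{H\cup\{l\}}(z)$. By (3), these other items contribute at most

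$$
\sum_{l\notin H}\mu_{H\cup\{l\}}\le\mu_H/4
$$

to $\mu_H$. Therefore

$$
\Delta\ge\tfrac34\mu_H-\tfrac14\mu_H\ge\tfrac12(4k)^{-k}\Psi=3\gamma\Psi. \tag{4}
$$

*Upper bound.* For $l\in[2a]$, let $B_l=S_l$ if $l\in H$, and $B_l=\{*\}$ otherwise. Put

$$
U_1=B_1\times\dots\times B_a,\qquad U_2=B_{a+1}\times\dots\times B_{2a},
$$

and put $H_1=H\cap[a]$ and $H_2=H\setminus[a]$. For $b\in\{1,2\}$ and every $z$, we have $|P(z)\cap U_b|=X_{H_b}(z)$.

Define $u_b\in\mathbb R^D$ by setting $u_b(\alpha,q)=\sqrt q$ when $\alpha\in U_b$ and $q\le c_\alpha$, and zero otherwise. Here $c_\alpha$ is the final value of the counter. Since counters never decrease, $\langle u_b,w_r\rangle=X_{H_b}(z_r)$ for every $r$. Thus $\Delta=|u_1^\top Yu_2|$.

The powers of four not exceeding $c_\alpha$ sum to at most $4c_\alpha/3$. Also, $c_\alpha$ is one plus the total weight of the items with $\alpha\in P(z_r)$. Hence

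$$
\|u_b\|^2\le\frac43\sum_{\alpha\in U_b}c_\alpha=\frac43\big(|U_b|+\mu_{H_b}\big)\le\frac43(d+\Psi)\le\frac83\Psi .
$$

Lemma 2 now gives $\Delta\le\frac83\gamma\Psi$, which contradicts (4). $\blacksquare$

**Lemma 4.** *If a node of type $(j,t)$ has a $j$-realizable stream, then that stream has at most $M(j,t)$ items.*

*Proof.* We use induction from the leaves to the root.

At a leaf with $t=1/2$, every set is empty, so the stream is $0$-realizable. At any other leaf, $j=2a$. In both cases Lemma 3 shows that the leaf updates on every item, and Lemma 1 bounds the number of items.

Consider an internal node. Let $S_1,\dots,S_j$ witness realizability, and put $\theta=M(j-1,t)$. Take any literal $i$ belonging to some $S_l$. Every set sent to rule child $i$ meets $S_l$, so that child's stream is $(j-1)$-realizable. By induction it has at most $\theta$ items. Thus $i$ belongs to at most $\theta$ sets of the node's stream, and each occurrence of $i$ has fewer than $\theta$ predecessors. Consequently $i$ is never deleted in passing from $z$ to $z'$.

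It follows that $z$ and $z'$ always have the same pattern. The sparse child's stream is therefore $j$-realizable, and by induction it has at most $M(j,t/2)$ items.

It remains to count the items withheld from the sparse child. Every literal, relevant or not, belongs to at most $\theta$ of the sets $z'$. So the sizes of these sets sum to at most $N\theta$. Each withheld item has $|z'|>t/2$, so there are at most $2N\theta/t$ such items. Adding the two counts gives (2). $\blacksquare$

*Proof of Theorem 1.* The root's stream is $k$-realizable at all times and has one item per mistake. By Lemma 4, there are at most $M(k,N)$ mistakes.

To estimate this number, put $L=\log_2N$. A leaf of arity $a\ge1$ has budget $O(\Lambda TD)=O((Nt)^aL^2)$. A leaf of arity zero has budget $O(L)$. Let $t_0\le t$ be the largest value for which $(j,t_0)$ is a leaf type. Unrolling (2) gives

$$
M(j,t)=M(j,t_0)+\sum_{t_0<t'\le t}\frac{2N}{t'}\,M(j-1,t'), \tag{5}
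$$

where $t'$ ranges over powers of two. For $t\ge1$, write $\bar t=\min(t,N^{1/3})$. We claim that

$$
M(j,t)=\begin{cases}
O(NL)& j=1,\\
O\big(N\min(t,N^{1/2})\,L^2\big)& j=2,\\
O\big(N^{(j+1)/2}\,\bar t^{\,(j-3)/2}L^3\big)& j\ge3\text{ odd},\\
O\big((N\bar t)^{j/2}L^3\big)& j\ge4\text{ even}.
\end{cases} \tag{6}
$$

For $j\ge3$, these bounds are at most $O(N^{2j/3}L^3)$. We verify them by induction on $j$. In each case the leaf term in (5) is within the claimed bound, so only the sum needs attention.

- For $j=1$, the summands are $O(NL/t')$ with $t'\ge1$. They sum to $O(NL)$.
- For $j=2$, the sum is empty if $t\le N^{1/2}$. Otherwise its summands are $O(N^2L/t')$ with $t'>N^{1/2}$. They sum to $O(N^{3/2}L)$.
- For $j=3$, there are at most $L+1$ summands, each $O(N^2L^2)$.
- For even $j\ge4$, the sum is empty if $t\le N^{1/3}$. Otherwise its summands are $O(N^{1+2(j-1)/3}L^3/t')$ with $t'>N^{1/3}$. They sum to $O(N^{2j/3}L^3)$.
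- For odd $j\ge5$, the summands are $O\big(N^{(j+1)/2}\min(t',N^{1/3})^{(j-1)/2}L^3/t'\big)$. This expression increases geometrically up to $N^{1/3}$ and decreases geometrically afterwards. The sum is thus at most a constant times its value at $\bar t$.

This proves (6). Since $N<4n$, the stated mistake bounds follow.

For the running time, the number of nodes, the matrix dimensions and the number of mistakes are all $n^{O(k)}$. Each weight and each entry of an update matrix is a rational number with $O(\log n)$ bits. The state can therefore be stored exactly with $n^{O(k)}$ bits. By Lemmas 1 and 2, and since $\eta\|W\|=\eta\tau\le1$, every matrix exponentiated in step 1 has norm $O(\Lambda)$. Truncated Taylor series give the required precision in time $n^{O(k)}$. $\blacksquare$

### 5.2 Limitation of Kernel-based Approaches

One might try to obtain Theorem 1 by running the Perceptron with a better feature map. Its mistake bound is the inverse square of the margin. Known results from communication complexity show that this quantity is never below order $n^k$.

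**Proposition 1.** *Let $x\mapsto\phi(x)$ and $f\mapsto v_f$ be maps into the unit ball of a Hilbert space. Suppose that $f(x)\langle v_f,\phi(x)\rangle\ge\rho>0$ for every $x\in\{0,1\}^n$ and every $k$-term DNF $f$. Then $\rho^{-2}=\Omega(n^k)$.*

*Proof.* Let $F$ be the OR of $k$ disjoint ANDs, each on $4k^2$ bits, and put $h=4k^3$. Every polynomial that sign-represents $F$ has degree at least $k$ (Minsky and Papert, 1969).

Put $b=\lfloor n/(2h)\rfloor$. Consider the sign matrix with rows $\sigma\in\{0,1\}^{h\times b}$, columns $(p,e)\in[b]^h\times\{0,1\}^h$, and entries

$$
F(\sigma_{1,p_1}\oplus e_1,\dots,\sigma_{h,p_h}\oplus e_h).
$$

The pattern matrix theorem (Sherstov, 2011) says that the discrepancy of such a matrix is at most $b^{-r/2}$, where $r$ is the least degree of a polynomial that sign-represents $F$. The best margin of a sign matrix is at most a constant times its discrepancy (Linial and Shraibman, 2009). So this matrix has margin $O(n^{-k/2})$.

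It remains to realize the matrix by $k$-term DNFs. Encode a column by $2hb$ variables, where $x_{l,u,v}=1$ exactly when $(u,v)=(p_l,e_l)$. Then

$$
\sigma_{l,p_l}\oplus e_l=\bigwedge_{u\in[b]}\neg x_{l,u,\sigma_{l,u}}.
$$

Substituting these conjunctions into $F$ makes each row a $k$-term DNF. $\blacksquare$

Table 1 compares the bounds.

| Method | Efficient | $k=2$ | $k=3$ | General $k\ge3$ |
|---|---|---|---|---|
| Halving | Not known to be | $O(n)$ | $O(n)$ | $O(n)$ |
| Expansion to $k$-CNF | Yes | $O(n^2)$ | $O(n^3)$ | $O(n^k)$ |
| Margin bound, any kernel | Depends on the kernel | $\Omega(n^2)$ | $\Omega(n^3)$ | $\Omega(n^k)$ |
| *BalanceRules* | Yes | $\tilde O(n^{3/2})$ | $\tilde O(n^2)$ | $\tilde O(n^{2k/3})$ |

*Table 1: Mistake bounds for $k$-term DNF.*

### 5.3 Hardness

We give two reasons to expect the exponent to remain linear in $k$. The first concerns general functions of $k$ terms and uses a standard encoding, as in Daniely and Vardi (2021).

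For a predicate $g:\{0,1\}^k\to\{\pm1\}$ and a random seed $\sigma\in\{0,1\}^b$, Goldreich's generator publishes $m$ random tuples $p\in[b]^k$ with labels $g(\sigma_{p_1},\dots,\sigma_{p_k})$. For suitable predicates, these labels are conjectured to be indistinguishable from random in polynomial time for $m=b^{\Omega(k)}$, with an absolute constant in the exponent (Applebaum and Lovett, 2016).

**Proposition 2.** *Let $m=m(b)$ be polynomially bounded and tend to infinity. Suppose that no polynomial-time test distinguishes these labeled tuples from randomly labeled tuples with advantage $1/2$. Then no efficient learner for functions of $k$ terms on $kb$ variables has mistake bound $m/4$.*

*Proof.* Encode $p$ by setting $x_{l,u}=1$ exactly when $u=p_l$. Then $\sigma_{p_l}=\bigwedge_{u:\sigma_u=0}\neg x_{l,u}$, so the generator's labels are a function of $k$ terms. Run the learner on the $m$ examples, under its time bound, and accept if it makes at most $m/4$ mistakes. The generator's labels are always accepted. With random labels, each prediction is wrong with probability $1/2$ given the past, so the test accepts with probability $o(1)$. $\blacksquare$

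The second reason concerns DNF itself. Like the hardness argument of Cohen et al. (2019), it turns a learner that needs few examples into one that tolerates noise.

**Proposition 3.** *Suppose that $k$-term DNF is learnable in polynomial time from $O(n^s)$ examples at $\epsilon=\delta=1/10$. Then there are a constant $c>0$ and a polynomial-time algorithm with the following property. Given examples from a distribution with equally likely labels, on which some conjunction has error at most $\nu=cn^{-s/k}$, it returns with probability at least $4/5$ a randomized classifier of error at most $1/2-3/(10k^2)$. This classifier may draw fresh examples.*

*Proof.* Let $C$ be the conjunction. Form a new example by choosing a uniform label $y$ and filling a $k\times k$ array with independent examples of label $y$. Let $F$ be the $k$-term DNF stating that all entries of some row satisfy $C$.

Conditioned on either label, $C$ errs with probability at most $2\nu$. So $F$ errs with probability at most $(2k\nu)^k$ on positive arrays, and at most $k(2\nu)^k\le(2k\nu)^k$ on negative arrays.

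The learner needs $m=O(n^s)$ arrays. Choose $c$ so that $m(2k\nu)^k\le1/10$. With probability at least $9/10$, all the sampled labels agree with $F$. Hence, with probability at least $4/5$, the learner returns a classifier $f$ that disagrees with $F$ with probability at most $1/10$. It then disagrees with $y$ with probability at most $1/5$.

Let $p_r$ be the probability that $f$ predicts $+1$ when the first $r$ entries are positive examples and the others are negative examples. Then $p_{k^2}-p_0\ge3/5$. To classify $x$, choose $r\in[k^2]$ uniformly and put $x$ in position $r$. Fill the earlier positions with positive examples and the later ones with negative examples, and apply $f$. The accuracy is

$$
\frac12+\frac1{2k^2}\sum_{r=1}^{k^2}(p_r-p_{r-1})\ge\frac12+\frac3{10k^2}. \qquad\blacksquare
$$

The best published polynomial-time guarantee that we know for this problem tolerates noise of roughly $n^{-1/3}$ (Awasthi, Blum and Sheffet, 2010). Learning $k$-term DNF from $n^{o(k)}$ examples would allow noise $n^{-\beta}$ for every constant $\beta>0$. This is an obstacle, not a proof of impossibility.

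## 6 Related Work

The $O(n^k)$ algorithm is due to Valiant (1984), and Blum and Singh (1990) extended polynomial-time learnability to all functions of $k$ terms. Winnow (Littlestone, 1988) needs fewer mistakes when the terms are short, but keeps the exponent $k$ when they are long. Bshouty (1996) and Klivans and Servedio (2004) learn DNF with many terms in subexponential time, by arguments that also split on frequent variables. Their bounds are superpolynomial in $n$ and do not improve on $n^k$ for fixed $k$. Membership queries allow running time $\mathrm{poly}(n)\,2^{\tilde O(\sqrt k)}$ (Alman et al., 2025). Our learner has no control over its inputs.

Tradeoffs between time and sample size were established by Decatur, Goldreich and Ron (2000). Later examples include halfspaces over sparse vectors (Daniely, Linial and Shalev-Shwartz, 2013) and classes built from NP-hard problems (Blanc et al., 2025). Daniely and Vardi (2021) rule out polynomial-time learning of DNF with $\omega(1)$ terms, assuming local pseudorandom generators. These results leave open whether $n^k$ is the right cost for fixed $k$.

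Several ingredients of our algorithm come from earlier work. The threshold between frequent rules and a norm-based learner is from Cohen et al. (2019). Peleg (2007) and Awasthi et al. (2010) use related pruning by frequency for noisy disjunctions. Online matrix prediction is studied by Hazan, Kale and Shalev-Shwartz (2012), and Foster, Rakhlin and Sridharan (2018) use a trace-exponential potential with a variance term. Flattening a tensor to gain a square root, and normalizing by degrees, are standard in refuting semirandom constraint systems (Abascal, Guruswami and Kothari, 2021; Hsieh, Kothari and Mohanty, 2023). Weighting an example inversely to its normalized length resembles the method of He et al. (2022) for corrupted bandits.

Our contribution is the recursion (2), together with a leaf bound that is only linear in the number $T$ of active tuples. These two steps let spectral methods handle dense, adversarially chosen inputs, and they determine the exponent $2k/3$.

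## 7 Summary

Efficient learning of $k$-term DNF does not require order $n^k$ examples, or order $n^k$ mistakes, for any $k\ge2$. Treating frequent literals as rules and rare literals spectrally gives $\tilde O(n^{2k/3})$ for $k\ge3$ and $\tilde O(n^{3/2})$ for $k=2$. The same bounds hold for every Boolean function of $k$ terms.

We have not improved the running time, and we have not proved that these exponents are optimal. A natural next step is the factor $T$ in Lemma 1, which allows for examples that falsify many literals of the same term. Removing its effect on the mistake bound would bring the exponent close to $k/2$.
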